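# Concentration Inequalities and Matching Lower Bounds for the Error of Pruned Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The error of a histogram rule trained on $m$ examples has variance $O(1/m)$ for every clustering and every distribution. This paper determines how far that fact extends to cost-complexity pruning. We consider a binary tree of depth $d$ that is fixed before the sample is drawn, two actions, a loss in $[0,1]$, and a penalty of $\lambda\ge1$ training errors per leaf. We prove that the generalization error of the pruned tree is sub-Gaussian at scale $\lambda d/\sqrt m$ for every distribution. For the complete binary tree we construct noise-free classification problems that match this bound whenever $d\ge2\log_2(m/\lambda)$ and $m/\lambda$ exceeds a universal constant. In this range the worst-case variance has order $\min(1,\lambda^2d^2/m)$, so distribution-free concentration holds exactly when $\lambda d=o(\sqrt m)$.

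## 1. Introduction

A histogram rule takes a fixed clustering and chooses, in each cluster, the action that did best on the training sample. McAllester and Ortiz (2003) proved that, for two actions and a loss in $[0,1]$, its generalization error deviates from its mean by $\varepsilon$ in a given direction with probability at most $e^{-m\varepsilon^2/9}$. The bound does not depend on the number of clusters. Their motivation was the analysis of decision trees, and their theorem covers any fixed tree, however deep, whose leaves are labeled from the sample.

Decision trees are normally pruned as well as labeled. Cost-complexity pruning (Breiman et al., 1984) selects the subtree that minimizes the total training loss plus $\lambda$ times the number of leaves. Here we ask whether the histogram inequality survives this step. We show that for a fixed binary tree of depth $d$, and for $\lambda\ge1$, it survives with $m$ replaced by a constant times $m/(\lambda d)^2$. We also show that this loss is unavoidable when $d\ge2\log_2(m/\lambda)$ and $m/\lambda$ is large.

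Two cases illustrate the lower bound. At depth $\sqrt m$, a penalty of one training error per leaf can give the generalization error a variance bounded away from zero. At depth $2\log_2m$ the same can happen with a penalty of $\sqrt m/\log_2m$ errors per leaf, which is less than the usual sampling fluctuation of a training error count. In both cases the error of the unpruned tree has variance $O(1/m)$.

The instability of tree methods is well known (Breiman, 1996). Theoretical work on pruned and penalized trees has mainly sought upper bounds on the error; see Kearns and Mansour (1998), Nobel (2002), Scott and Nowak (2006), Gey (2012) and Xu et al. (2026). Such bounds leave open whether the error is close to any one number. Concentration of the risk of an empirical minimizer has been proved under convexity or curvature assumptions (Chatterjee, 2014; van de Geer and Wainwright, 2017), which are not available here. The closest result we know is the histogram inequality itself. We know of no earlier distribution-free concentration inequality for the error of cost-complexity pruning, and of no earlier determination of its worst-case variance.

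McAllester and Ortiz also asked for methods that handle very heterogeneous cells together with dependence beyond negative association. Pruning presents both difficulties. Section 2 gives a "flattening" lemma suited to them. Section 3 states the two theorems, and Section 4 explains why familiar methods do not give the upper bound. Sections 5 and 6 prove the upper bound, and Section 7 constructs the examples.

## 2. Exponential Moments and Flattening

For a bounded random variable $X$, let $\|X\|$ be the least $\sigma\ge0$ such that
$$\ln \mathrm E\left[e^{\beta(X-\mathrm E[X])}\right]\le\sigma^2\beta^2/2\quad\text{for all real }\beta .$$
Then $\mathrm{Var}(X)\le\|X\|^2$, and a deviation of $\varepsilon$ in a given direction has probability at most $e^{-\varepsilon^2/(2\|X\|^2)}$. Hölder's inequality gives $\|X+Y\|\le\|X\|+\|Y\|$. For independent variables we have $\|\sum_iX_i\|^2\le\sum_i\|X_i\|^2$.

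For $0<p\le1$ write
$$L(p)=2+\ln(1/p).$$

**Lemma 1** *An event $E$ of probability $p>0$ satisfies $\|1_E\|\le L(p)^{-1/2}$.*

**Proof** Hoeffding's lemma gives $2\|1_E\|^2\le1/2$. The inequality of Kearns and Saul (1998) gives $\ln(1/p)\|1_E\|^2\le1/2$; see Berend and Kontorovich (2013) for a proof, and Formula (27) of McAllester and Ortiz (2003) for this form. Add the two bounds. ∎

Pruning a node replaces a random quantity by a constant on an event that depends on that quantity. The next lemma measures the effect of this operation.

**Lemma 2 (Flattening lemma)** *Let $X$ be bounded, and let $E_0,E_1$ be disjoint events with probabilities $p_0,p_1$. Let $Y$ equal a constant $y_w$ on $E_w$ and equal $X$ elsewhere. Then*
$$\|Y\|\le\|X\|+\sum_{w:\,p_w>0}\frac{\bigl|y_w-\mathrm E[X\mid E_w]\bigr|}{\sqrt{L(p_w)}} .$$

**Proof** Let $\tilde X$ equal $\mathrm E[X\mid E_w]$ on $E_w$ and equal $X$ elsewhere. It has the same mean as $X$, and Jensen's inequality on each $E_w$ gives $\|\tilde X\|\le\|X\|$. Now $Y=\tilde X+\sum_w(y_w-\mathrm E[X\mid E_w])1_{E_w}$. Apply the triangle inequality and Lemma 1. ∎

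To bound the conditional means we will use another consequence of Jensen's inequality. For an event $E$ of probability $p>0$,
$$\mathrm E[X\mid E]\le\ln\mathrm E\left[e^X\right]+\ln(1/p).\tag{1}$$

## 3. Pruned Tree Error

Let $D$ be a distribution on $\mathcal X\times\mathcal Y$ and let $l:\{0,1\}\times\mathcal Y\to[0,1]$ be a loss function. The error of a rule $h:\mathcal X\to\{0,1\}$ is $l(h)=\mathrm E_{\langle x,y\rangle\sim D}[l(h(x),y)]$. The sample $S$ consists of $m$ pairs drawn IID from $D$.

Fix a finite rooted tree independently of $S$. Each node $v$ has a cell $\mathcal X_v$. An internal node has $b_v\ge2$ children, whose cells partition $\mathcal X_v$. We allow a finite forest in place of a single tree; in either case the root cells partition $\mathcal X$.

A *labeled pruning* $\tau$ at $v$ is a subtree rooted at $v$ in which each node keeps all of its children or none, together with an action at each leaf of the subtree. Let $|\tau|$ be its number of leaves and $h_\tau$ the rule it defines on $\mathcal X_v$. Its cost is
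$$\sum_{\langle x,y\rangle\in S,\ x\in\mathcal X_v}l(h_\tau(x),y)+\lambda(|\tau|-1).$$
The complexity parameter of Breiman et al. is $\lambda/m$.

Let $O_v$ be the least cost at $v$, and let $R_v^w$ be the cost of the constant action $w$. At an internal node put $\lambda_v=\lambda(b_v-1)$. Then
$$O_v=\min\Bigl(R_v^0,\ R_v^1,\ \lambda_v+\sum_uO_u\Bigr),\tag{2}$$
where $u$ ranges over the children of $v$. We call $v$ *closed* if a constant action attains the minimum, and *open* otherwise. Thus ties favor the smaller tree, as is customary. Leaves are always closed.

The *label* of $v$ is the action $w$ with the smaller $R_v^w$. A tie is settled by a coin attached to $v$. The coins are independent of each other and of the sample, and may have any bias.

The rules $h_v$ are defined from the bottom up. At an internal node, let $g_v$ be the rule that agrees with $h_u$ on the cell of each child $u$. If $v$ is open then $h_v=g_v$. If $v$ is closed then $h_v$ is constant and equal to the label of $v$. By (2), each $h_v$ comes from a labeled pruning of least cost. The *pruned rule* $\hat h$ agrees with $h_v$ on the cell of each root $v$.

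Finally, define
$$B=1+\max_{\text{root-to-leaf paths}}\ \sum_{v\text{ internal on the path}}\lambda_v .$$
For a binary tree of depth $d$ we have $B=1+\lambda d$.

**Theorem 3** *For every tree or forest as above, every distribution, every loss in $[0,1]$ and every $\lambda\ge1$,*
$$\|l(\hat h)\|\le1700\,B/\sqrt m .$$
*In particular, $\mathrm{Var}(l(\hat h))=O(B^2/m)$, and for a universal $c>0$ and all $\varepsilon>0$,*
$$P\bigl(|l(\hat h)-\mathrm E[l(\hat h)]|\ge\varepsilon\bigr)\le2e^{-cm\varepsilon^2/B^2}.$$

A forest of isolated roots has $B=1$, which recovers the histogram inequality up to its constant.

For the lower bound, let $T_d$ be the complete binary tree on $\{0,1\}^d$ that tests the coordinates in order. A classification problem is *noise-free* if the class is a function of $x$.

**Theorem 4** *There are universal constants $c,C>0$ with the following property. Suppose that $1\le\lambda\le m/C$ and $d\ge2\log_2(m/\lambda)$, and consider $T_d$ with the 0-1 loss.*

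*(a) There is a noise-free distribution for which*
$$\mathrm{Var}(l(\hat h))\ge c\,\min\left(1,\frac{\lambda^2d^2}{m}\right).$$

*(b) For each $\varepsilon$ with $C\lambda d/\sqrt m\le\varepsilon\le c$ there is a noise-free distribution for which*
$$P\bigl(l(\hat h)\ge\mathrm E[l(\hat h)]+\varepsilon\bigr)\ge e^{-Cm\varepsilon^2/(\lambda d)^2}.$$
*The same statement holds for downward deviations.*

In the stated range, Theorem 3 therefore has the right order both for the variance and for the tail exponent. We have made no effort to optimize constants.

## 4. Pruning: Limits of the Familiar Methods

Replacing one example changes every cost by at most one. By McDiarmid's theorem, the optimal cost divided by $m$ concentrates at scale $1/\sqrt m$ for all $\lambda$ and $d$. This does not control the error, because prunings of nearly equal cost can have very different sizes and errors. The error itself has no useful bounded differences, even for a single cell.

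The histogram argument uses negative association to treat mistakes in different cells as independent. Closing a node, however, changes the action in many cells at once, so mistakes can occur together. Theorem 4 shows that no reduction to independent cells can be free of loss.

It also matters that the penalty counts leaves. Suppose instead that a split costs one error regardless of its number of children, as might be suggested by a short description of that split. Take a root with $m^2+1$ leaf children and fair coins. Give the first child probability $1/m$ and class 1. Give the others equal probabilities and class 0. The root is open exactly when each class occurs at least twice, which has probability tending to $1-2/e$. When the root is closed the error tends to zero in probability. When it is open, nearly all of the mass lies in unseen cells with random labels, and the error tends to $1/2$ in probability. Under such a penalty, concentration fails at depth one.

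## 5. Monotonicity and Poisson Samples

Let $W(y)=l(0,y)-l(1,y)\in[-1,1]$. Call a pair $\langle x,y\rangle$ *positive* if $W(y)>0$ and *negative* otherwise. For $A\subseteq\mathcal X$, let $W_S(A)$ be the sum of $W(y)$ over the sample pairs with $x\in A$.

We now allow samples to be multisets of any finite size. A function of the sample and the coins is *increasing* if adding a positive pair never lowers it and adding a negative pair never raises it. It is *decreasing* if its negative is increasing. We apply the same terms to events through their indicators.

Let $E_v^w$ be the event that $v$ is closed with label $w$. For an internal node define
$$U_v=R_v^0-\sum_uO_u=\max_{(\tau_u)}\ \sum_u\Bigl(W_S(\{h_{\tau_u}=1\})-\lambda(|\tau_u|-1)\Bigr),\tag{3}$$
where the maximum is over one labeled pruning at each child $u$. The prunings that define $g_v$ attain this maximum. For them each summand is nonnegative, since the constant action 0 is available at each child.

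**Lemma 5** *The event $E_v^0$ is decreasing. The event $E_v^1$, the function $U_v$, and each prediction $h_v(x)$ are increasing.*

**Proof** Each $W_S(A)$ is increasing, and hence so is $U_v$. The event that $v$ has label 0 is decreasing, because $R_v^0-R_v^1=W_S(\mathcal X_v)$. At a leaf this event is $E_v^0$. At an internal node, $E_v^0$ is its intersection with $\{U_v\le\lambda_v\}$. So $E_v^0$ is decreasing.

Exchanging the actions shows that $E_v^1$ is increasing; pairs with $W=0$ affect no comparison. At a leaf, $h_v=1_{E_v^1}$. At an internal node,
$$h_v(x)=\max\bigl(1_{E_v^1},\ \min(1-1_{E_v^0},\ g_v(x))\bigr),$$
and the last claim follows by induction. ∎

A *Poisson sample* consists of a Poisson$(m)$ number of IID pairs. Its restrictions to disjoint sets are independent. The next lemma is a two-type version of the usual transfer principle for monotone events (Mitzenmacher and Upfal, 2005, Chapter 5).

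**Lemma 6** *Let $F$ be bounded and increasing. If $\|F\|\le\sigma$ for a Poisson sample, where $\sigma>0$, then $\|F\|\le13\sigma$ for a sample of size $m$.*

**Proof** Write $P_m$ and $P_{\rm Poi}$ for the two laws. We first show that every increasing event $E$ satisfies
$$P_m(E)^3\le32\,P_{\rm Poi}(E).\tag{4}$$
Let $p=P_m(E)>0$. Let $q(i,j)$ be the probability of $E$ given $i$ positive and $j$ negative pairs. It is nondecreasing in $i$ and nonincreasing in $j$.

Let $I$ be the number of positive pairs among $m$ draws, and let $k\ge0$ be the least integer with $P(I>k)\le p/2$. Then $P(I\ge k)\ge p/2$. Also $p\le q(k,m-k)+p/2$, so $q(k,m-k)\ge p/2$.

Let $N^+$ and $N^-$ be the independent positive and negative counts of a Poisson sample. The integer $m$ is a median of their sum. Conditioning on the sum being at least $m$ gives $P(N^+\ge k)\ge p/4$. Conditioning on it being at most $m$ gives $P(N^-\le m-k)\ge p/4$. Hence $P_{\rm Poi}(E)\ge(p/4)^2(p/2)$, which is (4). Exchanging the two types proves (4) for decreasing events.

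Let $f$ be the Poisson mean of $F$. Applying (4) to both tails gives
$$P_m(|F-f|\ge t)\le7e^{-t^2/(6\sigma^2)}.$$
Under $P_m$ we therefore have $\mathrm E[(F-f)^{2k}]\le7\,k!\,(6\sigma^2)^k$ for each $k\ge1$. Let $F'$ be an independent copy of $F$. Using $(2k)!\ge2^k(k!)^2$, we obtain
$$\mathrm E\left[e^{\beta(F-\mathrm E[F])}\right]\le\mathrm E\left[e^{\beta(F-F')}\right]\le1+\sum_{k\ge1}\frac{7\,k!\,(24\sigma^2\beta^2)^k}{(2k)!}\le e^{84\sigma^2\beta^2}.$$
Since $168\le13^2$, the lemma follows. ∎

## 6. Proof of Theorem 3

We use a Poisson sample until the last paragraph of this section. Write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, and define
$$M_v=mP(x\in\mathcal X_v),\qquad\mu_\pm(A)=m\,\mathrm E\left[W(y)^\pm\,1_A(x)\right],\qquad\mu=\mu_++\mu_- .$$
Note that $\mu(\mathcal X_v)\le M_v$. Cells with $M_v=0$ can be ignored.

The main step shows that closing a node overrules its children only on a small set, on average. The reason is that additional pairs in that set would soon open the node. This comparison of a bounded boundary cost with a square-root fluctuation is in the spirit of the arguments of Imry and Ma (1975) and Aizenman and Wehr (1990) for random field spin systems.

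**Lemma 7** *Let $v$ be internal, and suppose that $E=E_v^w$ has probability $p>0$. Let $A=\{x\in\mathcal X_v:g_v(x)\ne w\}$. Then*
$$\mathrm E[\mu(A)\mid E]\le32\,\lambda_v\sqrt{M_vL(p)} .$$

**Proof** By symmetry take $w=0$. Write $M=M_v$ and $L=L(p)$. We bound $\mu_+(A)$ first, and then bound $\mu_-(A)$ in terms of it.

Define
$$\phi(S)=(\lambda_v+1-U_v)\,1_E .$$
On $E$ we have $0\le U_v\le\lambda_v$, so $1\le\phi\le2\lambda_v$ there. We claim that every positive pair $z=\langle x,y\rangle$ with $x\in\mathcal X_v$ satisfies
$$\phi(S)-\phi(S+z)\ge W(y)\,1_A(x)\,1_E,\tag{5}$$
where $A$ and $1_E$ are evaluated at $S$. There are three cases.

- If $E$ fails for $S$, it fails for $S+z$ by Lemma 5, and both sides vanish.
- If $E$ holds for $S$ but not for $S+z$, the left side is at least one.
- If $E$ holds for both, the left side is the increase in $U_v$. Keeping the old maximizer in (3) shows that this is at least $W(y)1_A(x)$.

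Let $N$ be the number of positive pairs in the cell of $v$, and let $n\le M$ be its mean. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) gives
$$\mathrm E[N\phi(S)]=\mathrm E\left[m\int\phi(S+z)\,dD(z)\right],$$
where the integral is over positive pairs in that cell. Integrating (5) therefore yields
$$\mathrm E[\mu_+(A)1_E]\le\mathrm E[(n-N)\phi]\le2\lambda_v\,\mathrm E[(n-N)^+1_E].$$
For $\beta>0$ we have $\mathrm E[e^{\beta(n-N)^+}]\le1+e^{n\beta^2/2}\le2e^{M\beta^2/2}$. Formula (1) with $\beta=\sqrt{2L/M}$ gives $\mathrm E[(n-N)^+\mid E]\le\sqrt{2ML}$. Thus
$$\mathrm E[\mu_+(A)\mid E]\le3\lambda_v\sqrt{ML}.\tag{6}$$

For $\mu_-(A)$ we use a Kraft sum, as in standard description-length bounds. Let $\kappa_u=\sum_\tau9^{1-|\tau|}$, summed over labeled prunings at a node $u$. A leaf has $\kappa_u=2$. If the $b\ge2$ children of $u$ all have sums at most 3, then $\kappa_u\le2+9^{1-b}3^b\le3$. So $\kappa_u\le3$ at every node.

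Convexity gives $9^t-1\le8t^+-\frac89t^-$ on $[-1,1]$. For every fixed set $A'$, the Poisson moment generating function therefore satisfies
$$\mathrm E\left[9^{W_S(A')}\right]\le\exp\left(8\mu_+(A')-\tfrac89\mu_-(A')\right).$$
Fix labeled prunings $(\tau_u)$ at the children of $v$, and let $A'$ be the set on which they choose action 1. If these are the prunings selected by the algorithm, then the remark after (3) and $\lambda\ge1$ imply $W_S(A')\ge\sum_u(|\tau_u|-1)$. By Markov's inequality they are selected with probability at most
$$\exp\left(8\mu_+(A')-\tfrac89\mu_-(A')\right)\prod_u9^{1-|\tau_u|}.$$
Summing over all choices of $(\tau_u)$ gives
$$\mathrm E\left[\exp\left(\tfrac89\mu_-(A)-8\mu_+(A)\right)\right]\le3^{b_v}.$$
By (1) and $b_v\le2\lambda_v$,
$$\mathrm E[\mu_-(A)\mid E]\le9\,\mathrm E[\mu_+(A)\mid E]+\tfrac98\bigl(b_v\ln3+\ln(1/p)\bigr)\le9\,\mathrm E[\mu_+(A)\mid E]+2\lambda_vL.\tag{7}$$

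Formulas (6) and (7) give $\mathrm E[\mu(A)\mid E]\le30\lambda_v\sqrt{ML}+2\lambda_vL$. This proves the lemma when $L\le M$. When $L>M$ we use $\mu(A)\le M\le\sqrt{ML}$. ∎

For each leaf $j$ of the original tree, put $\delta_j=\mu_+(\mathcal X_j)-\mu_-(\mathcal X_j)$. All our rules are constant on $\mathcal X_j$, and we write $h(j)$ for the value there. Let $B_v$ be the quantity $B$ for the subtree rooted at $v$.

**Lemma 8** *Fix weights $0\le\nu_j\le|\delta_j|$, and let $Y_v=\sum_j\nu_jh_v(j)$, summed over the leaves of the subtree at $v$. Then $\|Y_v\|\le64B_v\sqrt{M_v}$.*

**Proof** Consider first a leaf $j$. The case $\delta_j=0$ is trivial, and by symmetry we may assume $\delta_j>0$. Using $e^t\le1+t+t^2$ for $|t|\le1$, and taking $\beta=\delta_j/(2M_j)\le1/2$, we get
$$P(h_j=0)\le P(W_S(\mathcal X_j)\le0)\le e^{-\beta\delta_j+\beta^2M_j}=e^{-\delta_j^2/(4M_j)}.$$
Lemma 1 gives $\|Y_j\|\le2\sqrt{M_j}$.

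Now let $v$ be internal and put $X=\sum_uY_u$, summed over its children. The terms are independent. The variable $Y_v$ equals $X$ when $v$ is open, and it is constant on each $E_v^w$. On $E_v^w$ we have $|Y_v-X|\le\mu(\{g_v\ne w\})$, because $\nu_j\le\mu(\mathcal X_j)$.

The factor $\sqrt{L(p)}$ in Lemma 7 cancels the denominator in Lemma 2, so
$$\|Y_v\|\le\Bigl(\sum_u\|Y_u\|^2\Bigr)^{1/2}+64\lambda_v\sqrt{M_v}.$$
Since $\sum_uM_u=M_v$ and $B_v=\lambda_v+\max_uB_u$, induction completes the proof. ∎

To finish, write
$$m\,l(\hat h)=m\,\mathrm E[l(0,y)]-\sum_j\delta_j^+\hat h(j)+\sum_j\delta_j^-\hat h(j).$$
For a Poisson sample, Lemma 8 and independence across roots bound $\|\cdot\|$ of each sum by $64B\sqrt m$. Each sum is increasing by Lemma 5. For a sample of size $m$, Lemma 6 and the triangle inequality give $\|l(\hat h)\|\le2\cdot13\cdot64\,B/\sqrt m$. This proves Theorem 3.

## 7. Proof of Theorem 4

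The idea is to build blocks that are kept or discarded as a whole. A chain of about $d$ splits can conceal about $\lambda d$ examples of the minority class. Independent blocks of that size would suggest a variance of only $\lambda d/m$. We instead spread the splits through a hierarchy, so that each level pays for nearly all the gain arriving from below. The chains then need to absorb only the square-root fluctuations of the counts, and a block can hold about $(\lambda d)^2$ examples.

Below, $c_1,c_2,C_1$ are positive universal constants. We assume throughout that $m/\lambda$ exceeds a sufficiently large universal constant.

**The parameters.** Put
$$r=\min\left(\left\lfloor\frac d{16}\right\rfloor,\left\lfloor\frac m{512\lambda}\right\rfloor\right),\qquad Q=\lambda r .$$
The hypotheses give $r\ge\frac1{16}\log_2(m/\lambda)$, so we may assume that $r$ and $Q$ exceed any given constant. Since $\lambda\log_2(m/\lambda)$ increases on $[1,m/e]$, we also have $Q\ge\frac1{16}\log_2m$.

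Let $J\ge0$ be the largest integer with $2^JQ\le m/512$. Let $K\ge0$ be the largest integer with $K\le J$ and $2^K\le2^{-13}Q$. Define
$$r_0=r,\qquad r_k=\left\lceil r\,2^{-(K-k)/4}\right\rceil\quad(1\le k\le K),\qquad r_k=1\quad(K<k\le J),$$
and
$$a=\lambda\sum_{k=0}^Kr_k2^{-k},\qquad M=2^Ka .$$
Then $Q\le a\le2Q$, so $M\ge Q$ may also be assumed large. If $K<J$ then $M\ge2^{-14}Q^2$, and if $K=J$ then $M\ge m/1024$. Moreover $Q\ge\min(\lambda d/32,\,m/1024)$. It follows that
$$Q\ge64\sqrt M,\qquad M\ge c_1\min(\lambda^2d^2,m),\qquad\sqrt M\ge\lambda\ \text{ if }K<J.\tag{8}$$

**The tree.** A *chain* is a descending path of internal nodes in which every node but the last has, as its other child, a leaf of probability zero.

- A *gadget of level 0* is a chain of $r_0$ nodes whose last node has two leaf children, called a *target* and a *guard*.
- A *gadget of level $k\ge1$* is a chain of $r_k$ nodes whose last node has two gadgets of level $k-1$ as children.

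We use one gadget of level $J$. Its gadgets of level $K$ are the blocks described above. Since $J\le\log_2(m/\lambda)\le d/2$, its depth is
$$\sum_{k=0}^Jr_k\le J+r+r\sum_{j\ge0}2^{-j/4}\le d/2+8r\le d .$$
We may therefore regard it as a subtree of $T_d$ with the same root.

**The distributions.** Let $s_\pm=1\pm16/\sqrt M$, which we may assume lie in $[0.9,1.1]$. For $s\in[s_-,s_+]$, the distribution $D_s$ gives each of the $2^J$ targets probability $sa/m$ and class 1. The guards share the remaining probability equally and have class 0. The mass of each target or guard sits at one fixed point of its cell. Every gadget leaf is then closed with cost zero, so the part of $T_d$ below it plays no role.

The total target probability $\pi_s=s2^Ja/m$ lies in $[1/2000,1/200]$. Each guard has expected count at least $256Q$, and each target has expected count at most $2.2Q$. Let $\Gamma$ be the event that every guard has more than $128Q$ examples and every target has fewer than $128Q$. Chernoff's bounds give
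$$P_s(\Gamma^c)\le2^{J+1}e^{-32Q}\le1/m .$$

On $\Gamma$, every internal node of the gadget has label 0. Call $R_v^0-O_v$ the *gain* of $v$. A target has gain equal to its count, and the other leaves have gain zero. By (2), the gain of an internal node is the positive part of the sum of its children's gains minus $\lambda$. The node is open exactly when its gain is positive.

Hence the gain at the top of a level-$k$ gadget $u$ with children $u',u''$ is
$$G_u=(G_{u'}+G_{u''}-\lambda r_k)^+.\tag{9}$$
At level 0 the target count replaces $G_{u'}+G_{u''}$. The whole chain of $u$ is open exactly when $G_u>0$. Formula (9) is a version, with level-dependent subtractions, of a recursion studied by Collet et al. (1984) and Derrida and Retaux (2014). We will not need their results.

Use (9) to define $G_u$ for all samples, including those outside $\Gamma$. Let $Z$ be the fraction of targets for which every enclosing gadget has $G_u>0$. This statistic does not depend on $s$. On $\Gamma$, exactly these targets are classified correctly, as are all the guards. Thus
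$$\bigl|l(\hat h)-\pi_s(1-Z)\bigr|\le1_{\Gamma^c}.\tag{10}$$

**Lemma 9** *We have $\mathrm E_{s_-}[Z]\le0.02$ and $\mathrm E_{s_+}[Z]\ge0.97$.*

**Proof** A gadget $u$ of level $k$ has $t_k=\sum_{i\le k}2^{k-i}r_i$ internal nodes. In particular $\lambda t_K=M$. Let $N_u$ be its total target count, which is binomial, and put $H_u=N_u-\lambda t_k$. The variables $H_u$ satisfy (9) without the positive part.

Let $\rho_u$ be the sum of $G_{u'}-H_{u'}$ over the two child gadgets, with $\rho_u=0$ at level 0. Then $G_u=(H_u+\rho_u)^+$, so $G_u-H_u=\max(\rho_u,-H_u)$. Induction gives
$$G_u\ge H_u,\qquad0\le\rho_u\le\sum_{u'\text{ strictly inside }u}H_{u'}^- .\tag{11}$$

Consider a gadget $u$ of level $k=K-j$ with $j\ge1$. For every $s\in[s_-,s_+]$, the definition of $a$ and (8) give
$$\begin{aligned}
\mathrm E_s[H_u]&=(s-1)2^{-j}M+\lambda\sum_{k<i\le K}2^{k-i}r_i\\
&\ge-16\cdot2^{-j}\sqrt M+\tfrac12Q\,2^{-j/4}\ \ge\ 16\cdot2^{-j/4}\sqrt M .
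\end{aligned}$$
Call the last quantity $\gamma_j$. The mean of $N_u$ is at most $V_j=2^{1-j}M$. The binomial lower-tail bound gives, for $t\ge0$,
$$P_s(H_u\le-t)\le e^{-(\gamma_j+t)^2/(2V_j)}\le\eta_j\,e^{-\gamma_jt/V_j},\qquad\eta_j=e^{-64\cdot2^{j/2}}.$$
Since $V_j/\gamma_j\le\sqrt M$, we obtain
$$P_s(H_u\le0)\le\eta_j,\qquad\mathrm E_s[H_u^-]\le\eta_j\sqrt M.\tag{12}$$
Note that $\sum_{j\ge1}2^j\eta_j\le0.01$.

Take $s=s_-$ and a gadget $u$ of level $K$. It contains $2^j$ gadgets of level $K-j$, so (11) and (12) give $\mathrm E[\rho_u]\le0.01\sqrt M$. The variable $H_u$ has mean $-16\sqrt M$ and variance at most $2M$. By the inequalities of Chebyshev and Markov,
$$P(G_u>0)\le P(H_u>-\sqrt M)+P(\rho_u\ge\sqrt M)\le\tfrac2{225}+0.01\le0.02 .$$
Every target lies in such a gadget, which proves the first claim.

Now take $s=s_+$ and fix a target. By (11) and (12), the probability that some enclosing gadget of level below $K$ has $G_u=0$ is at most $0.01$. For the enclosing gadget of level $K+i$, with $i\ge0$, Formula (8) gives
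$$\mathrm E[H_u]=16\cdot2^i\sqrt M-\lambda(2^i-1)\ge15\cdot2^i\sqrt M .$$
Its variance is at most $2^{i+1}M$, so $P(G_u=0)\le2^{1-i}/225$. These probabilities sum to less than $0.02$. A union bound proves the second claim. ∎

**The variance.** A rapid change of the mean forces a large variance. This use of the Cramér–Rao inequality parallels the inequality of Schwartz and Soffer (1985) for random field systems.

The function $f(s)=\mathrm E_s[Z]$ is a polynomial. By Lemma 9 it rises by at least $0.95$ over an interval of length $32/\sqrt M$. Hence $f'(s)\ge\sqrt M/40$ at some $s$ in that interval. The Fisher information of one example is
$$I(s)=\frac{\pi_1^2}{\pi_s(1-\pi_s)}\le1 .$$
The Cramér–Rao inequality gives $\mathrm{Var}_s(Z)\ge f'(s)^2/m\ge M/(1600m)$. By (10), the standard deviation of $l(\hat h)$ under $D_s$ is at least
$$\frac1{2000}\cdot\frac1{40}\sqrt{\frac Mm}-\frac1{\sqrt m}\ \ge\ c_2\sqrt{\frac Mm},$$
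because $M$ is large. Together with (8), this proves part (a).

**The tails.** Under the hypothesis of part (b) we have $\lambda d\le\sqrt m$, so $M\ge c_1\lambda^2d^2$. Put $\theta=2000\varepsilon$, and take $c$ small enough that $\theta\le1/4$. Divide $[s_-,s_+]$ into $\lfloor0.95/(3\theta)\rfloor$ equal intervals. One of them, say $[s,s']$, satisfies
$$f(s')-f(s)\ge3\theta,\qquad s'-s\le224\,\theta/\sqrt M .$$

By Theorem 3 and (10), the standard deviation of $Z$ at either endpoint is at most $2000(1700B+1)/\sqrt m$. This is at most $\theta/2$ when $C$ is large. Chebyshev's inequality shows that the event
$$E=\Gamma\cap\{Z\le f(s')-2\theta\}$$
has $P_s(E)\ge3/4-1/m\ge1/2$.

The $\chi^2$ divergence of $D_s$ from $D_{s'}$ is $(s'-s)^2I(s')\le(s'-s)^2$. The Cauchy–Schwarz inequality therefore gives
$$P_{s'}(E)\ge\frac{P_s(E)^2}{\bigl(1+(s'-s)^2\bigr)^m}\ge\tfrac14\,e^{-C_1m\varepsilon^2/(\lambda d)^2}.$$
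On $E$, Formula (10) shows that the error under $D_{s'}$ exceeds its mean by at least $2\pi_{s'}\theta-1/m\ge\varepsilon$. The factor $1/4$ can be absorbed into the exponent because $m\varepsilon^2/(\lambda d)^2\ge1$.

For downward deviations, exchange the roles of $s$ and $s'$ and use the event $\Gamma\cap\{Z\ge f(s)+2\theta\}$. This completes the proof of Theorem 4.

The construction also applies to the complete $b$-ary tree. Give each internal node $b-2$ additional children of probability zero. The only change is that a split costs $\lambda(b-1)$. So Theorem 4 holds for that tree with $\lambda$ replaced everywhere by $\lambda(b-1)$, again matching Theorem 3.

## 8. Conclusions and Future Work

The histogram concentration inequality extends to cost-complexity pruning of a fixed tree, with two actions and $\lambda\ge1$. The scale grows by the largest total penalty along a path, and does not otherwise depend on the number of leaves. For complete binary trees with $d\ge2\log_2(m/\lambda)$ and $m/\lambda$ large, this factor is necessary, and the worst-case variance has order $\min(1,\lambda^2d^2/m)$.

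Several cases remain open. Our examples use very uneven splits, and we do not know whether the factor $d$ is needed when every split divides the probability evenly. We have not determined the worst case for shallower trees or for $\lambda<1$. The monotonicity in Section 5 relies on having two actions, so multiclass pruning needs another argument. Finally, Theorem 3 applies conditionally to a tree grown on independent data and then pruned and labeled on $S$. It does not apply when the splits themselves are chosen from $S$.
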